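\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SU}{\mathbf{SU}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Existence of Natural Smoothing Splines on Closed Manifolds: A Flat Rigidity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence theory for quantum splines, and for Riemannian splines in general, controls the speed of a curve by a prescribed velocity or by a tension term. We study the least-squares spline problem with neither. Let $M$ be a closed smooth Riemannian manifold of dimension $n\ge2$, let $k\ge3$, and fix at least $kn+1$ knots. We prove that the problems of order $2$ (cubic splines) and of order $k$ both have minimizers for all data if and only if $M$ is flat and the knots are commensurable. In that case minimizers exist in every order. No analyticity, symmetry or curvature condition is assumed. The main step shows that solvability of the cubic problem alone, with at least $2n+3$ knots, forces an open dense set of geodesics to lie in totally geodesic flat tori, possibly circles. On $\SU(N)$ with a free initial Hamiltonian, cubic quantum splines exist for all targets at commensurable times, while in each order $k\ge3$ they fail to exist for some targets at every choice of more than $k(N^2-1)$ times.
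\end{abstract}

\tableofcontents

\section{Introduction}

A quantum spline, in the sense of Brody, Holm, and Meier \cite{BHM12}, is a solution $U:[x_0,x_q]\to\SU(N)$ of the Schr\"odinger equation $\partial_xU=-\mathrm{i}HU$ which comes close to given targets at given times $x_0<\dots<x_q$, and whose Hamiltonian changes as little as possible. Following Lin, Lue, and Tran \cite{LLT26}, we take the targets in $\SU(N)$. For the bi-invariant metric one has $|\partial_xH|=|D_x\partial_xU|$, where $D$ is the Levi--Civita connection. Quantum splines therefore correspond to the case $M=\SU(N)$, $k=2$ of the functional
\begin{equation}\label{eq:J}
\mathcal{J}_{k}(\gamma)=\frac12\int_{x_0}^{x_q}|D_x^{k-1}\partial_x\gamma|^2\,dx
+\frac1{2\sigma^2}\sum_{j=0}^q\dist_M^2(\gamma(x_j),p_j).
\end{equation}
Here $M$ is a Riemannian manifold, $k\ge2$ is the order, $p_0,\dots,p_q\in M$ are the data, and $\sigma>0$. We call a minimizer over all of $H^k([x_0,x_q];M)$ a \emph{natural smoothing spline}. In Euclidean space it is the classical smoothing spline of degree $2k-1$, and it always exists.

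On a closed manifold the functional \eqref{eq:J} does not bound the speed, because a geodesic can be traversed arbitrarily fast at no cost. Since the introduction of Riemannian cubics \cite{NHP89}, general existence theorems have supplied this bound by hypothesis. Schrader \cite{Sch13} and Heeren, Rumpf, and Wirth \cite{HRW19} add a tension term. Corona, Giamb\`o, and Piccione \cite{CGP24} prescribe one velocity. Lin and Tran \cite{LT26} treat all orders by gradient flows, with derivatives prescribed at both ends. In \cite{LLT26} the terminal end of a quantum spline is set free, but the initial Hamiltonian remains fixed.

Some hypothesis is needed. By \cite[Lemma 2.15]{HRW19}, cubic interpolation can fail to have a minimizer when a knot is irrational and $M$ has a closed geodesic of a special kind. Sch\"otz \cite{Sch20} notes the same effect for geodesic fitting on the circle. These examples rest on irrational ratios between knots. They do not apply to the knots $x_j=j$ used in \cite{LT26,LLT26}, and they leave open which manifolds support an existence theory of all orders without boundary data.

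In this article we answer that question for all closed smooth manifolds. Suppose that $n=\dim M\ge2$ and $q\ge3n$. Then natural smoothing splines of every order exist for all data exactly when $M$ is flat and the knots are commensurable (Theorem \ref{thm:main}). Two orders already force this, for different reasons. The cubic problem forces an open dense set of geodesics into flat tori (Theorem \ref{thm:cubic}). A problem of higher order then forces these tori to have full dimension. The group $\SU(N)$ passes the first test and fails the second (Theorem \ref{thm:quantum}).

The closest geometric results concern compact flats. Molina and Olmos \cite{MO97} assume that almost every geodesic lies in a compact flat of dimension at least two, and deduce local symmetry in the locally irreducible case. Biringer and Schmidt \cite{BS08} derive rigidity of surfaces from a condition on equally spaced points of geodesics. In our setting the flats have to be produced, in any dimension and without analytic continuation. The tool for this is Lemma \ref{lem:algebra}, which shows that a Jacobi field satisfying a certain incidence relation at sufficiently many moving points is parallel. The use of parallel Jacobi fields to build flats goes back to Ballmann, Brin, and Eberlein \cite{BBE85}, and the link between compact flats and parallel transport is central to \cite{MO97}. We also use the multiple recurrence theorem of Furstenberg and Katznelson \cite{FK78}.

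\section{Natural Smoothing Splines and Flat Rigidity}

Throughout, $M$ is a closed connected $C^\infty$ Riemannian manifold of dimension $n\ge2$, and $\sigma\in(0,\infty)$ is fixed. The knots $x_0<\dots<x_q$ are \emph{commensurable} if all ratios $(x_j-x_0)/(x_1-x_0)$ are rational. For given knots we consider the following property.
\begin{itemize}
\item[$(E_k)$] For every $(p_0,\dots,p_q)\in M^{q+1}$, the functional $\mathcal{J}_k$ attains its infimum on $H^k([x_0,x_q];M)$.
\end{itemize}
We write $\pi:TM\to M$ for the projection and $\T^d=\R^d/\Z^d$. A map $F$ is totally geodesic if $D\,dF=0$.

\begin{definition}[Flat families]\label{def:family}
A \emph{flat family of dimension $d\ge1$} consists of a nonempty open set $\mathcal{C}\subset TM$, its domain, and smooth maps $\kappa_1,\dots,\kappa_d:\mathcal{C}\to TM$ such that, for every $v\in\mathcal{C}$:
\begin{itemize}
\item[(a)] $\kappa_1(v),\dots,\kappa_d(v)$ are linearly independent vectors of $T_{\pi v}M$, their span contains $v$, and each $\kappa_l$ is constant on a neighbourhood of $v$ in this span;
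\item[(b)] $F_v(\theta):=\exp\big(\sum_l\theta_l\kappa_l(v)\big)$ defines a totally geodesic immersion $F_v:\T^d\to M$.
\end{itemize}
\end{definition}

For $d=1$ this is an open family of closed geodesics. On $\SU(N)$, the cosets of maximal tori tangent to vectors near a regular vector form a flat family of dimension $N-1$.

\begin{theorem}\label{thm:main}
Let $k\ge3$ and $q\ge kn$. The following statements are equivalent.
\begin{itemize}
\item[(i)] Both $(E_2)$ and $(E_k)$ hold.
\item[(ii)] $M$ is flat and the knots are commensurable.
\item[(iii)] $(E_l)$ holds for every $l\ge2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:cubic}
Let $q\ge2n+2$. Suppose that $(E_2)$ holds, or that for all data $\int|D_x\partial_x\gamma|^2dx$ has a minimizer under the exact constraints $\gamma(x_j)=p_j$. Then the knots are commensurable, and the union of the domains of all flat families is dense in $TM$. If $M$ is not flat, then there is a flat family of dimension $d<n$.
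\end{theorem}

A flat family contains uncountably many closed geodesics. A $C^\infty$-generic metric has only countably many, by the bumpy metric theorem \cite{An83}. For a generic metric, both cubic problems are therefore unsolvable for some data at every choice of $2n+3$ or more knots.

\begin{theorem}\label{thm:quantum}
Let $M=\SU(N)$, $N\ge2$, with the bi-invariant metric.
\begin{itemize}
\item[(i)] If the knots are commensurable, then $(E_2)$ holds. If $q\ge2N^2$, the converse is also true.
\item[(ii)] If $k\ge3$ and $q\ge k(N^2-1)$, then $(E_k)$ fails, whatever the knots are.
\end{itemize}
The same holds if the term $j=0$ in \eqref{eq:J} is replaced by the constraint $U(x_0)=\operatorname{Id}$.
\end{theorem}

\begin{remark}
By Theorem \ref{thm:quantum}, $(E_2)$ alone does not imply flatness. We do not know whether $(E_k)$ alone does, for a single $k\ge3$. Our argument for $k\ge3$ needs $\sigma>0$, and we make no claim about exact interpolation in those orders. The lower bounds on $q$ are not claimed to be sharp.
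\end{remark}

\section{Proofs of the Theorems}

The argument is organized as follows.

\begin{description}
\item[1.] Preparatory Steps (\S\ref{sec:prep}). Solvability implies that the set of sampled geodesics is closed. By Baire's theorem, a long geodesic which nearly agrees with a suitable fixed geodesic at the knots then has exactly the same samples as a geodesic of bounded length.
\item[2.] Returns and Parallel Jacobi Fields (\S\ref{sec:returns}). We linearize this coincidence. The result is that a geodesic can return close to a generic vector, at all the knots, only with a displacement close to a parallel Jacobi field.
\item[3.] Construction of Flat Tori (\S\ref{sec:tori}). Such a displacement can be removed by a small change of velocity. This gives manifolds of closed geodesics, from which we build flat families.
\item[4.] The Obstruction in Higher Order (\S\ref{sec:higher}). Along a fast parabola, the frequencies of a flat family with $d<n$ are not polynomial in time. The samples of parabolas then accumulate on a torus of too large a dimension.
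\item[5.] Existence of Minimizers (\S\ref{sec:exist}). In the positive cases, a minimizing sequence is slowed down without changing its limit at the knots.
\end{description}

\subsection{The Preparatory Steps}\label{sec:prep}

An affine change of $x$ only multiplies \eqref{eq:J} by a constant and changes $\sigma$, whose value plays no role below. Until \S\ref{sec:exist} we take $x_0=0$ and $x_1=1$.

Let $\gamma_v(t)=\exp(tv)$, let $\phi_tv=\gamma_v'(t)$ be the geodesic flow on $TM$, and let $SM$ be the unit sphere bundle. We identify $T_vTM$ with the space of Jacobi fields $K$ along $\gamma_v$. The horizontal and vertical parts are $K(0)$ and $K'(0)$, where a prime denotes the covariant derivative along the geodesic. The form
\[
\omega(K,L)=\langle K',L\rangle-\langle K,L'\rangle
\]
is independent of $t$ and nondegenerate.

Let $\fa(v)\subset T_{\pi v}M$ be the space of initial values of \emph{parallel} Jacobi fields along $\gamma_v$. It contains $v$. For $\nu\in\fa(v)$ we write $\nu(t)$ for the corresponding field. Then $t\nu(t)$ is also a Jacobi field. By the symmetry of the Jacobi operator, every Jacobi field $K$ satisfies
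\begin{equation}\label{eq:affine}
\langle K(t),\nu(t)\rangle=\langle K(0),\nu\rangle+t\,\langle K'(0),\nu\rangle .
\end{equation}

The solutions of $D_x^{k-1}\partial_x\gamma=0$ are the curves whose velocity, in a parallel frame, is a polynomial of degree at most $k-2$. They exist on all of $\R$ and depend smoothly on their initial data, which form a manifold of dimension $kn$. Hence the set
\[
G_k:=\big\{(\gamma(x_0),\dots,\gamma(x_q)):\ D_x^{k-1}\partial_x\gamma=0\big\}\subset M^{q+1}
\]
has Hausdorff dimension at most $kn$.

\begin{lemma}\label{lem:closed}
If $(E_k)$ holds, then $G_k$ is closed. Under either hypothesis of Theorem \ref{thm:cubic}, $G_2$ is a $G_\delta$ set.
\end{lemma}

\begin{proof}
For data in $\overline{G_k}$ the infimum of $\mathcal{J}_k$ is zero, and it is attained only if the data lie in $G_k$. For exact cubic interpolation, the infimum is an upper semicontinuous function of the data, because a given curve can be moved slightly near each knot. Its zero set is thus a $G_\delta$ set. If minimizers always exist, this zero set is $G_2$.
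\end{proof}

Define
\[
S(v)=(\exp(x_jv))_{j=0}^q,\qquad \Gamma(v)=(\pi v,\exp v),\qquad u^j(v)=\frac{\phi_{x_j}v}{|v|}\quad(v\neq0).
\]
Thus $G_2=S(TM)$, and $\Gamma$ consists of the first two components of $S$. The regular points of $\Gamma$ form an open dense set, since conjugate points along a geodesic are isolated.

\begin{definition}\label{def:good}
A vector $u\in SM$ is \emph{good} if there are $\rho>0$, a smooth local inverse $\psi$ of $\Gamma$ with $\psi\Gamma(\rho u)=\rho u$, and open neighbourhoods $A_j\subset SM$ of $\phi_{x_j\rho}u$, such that
\begin{equation}\label{eq:alias}
S(w)=S(\psi\Gamma w)\qquad\text{whenever } u^j(w)\in A_j\text{ for } j=0,\dots,q .
\end{equation}
\end{definition}

Note that $|w|$ may be arbitrarily large in \eqref{eq:alias}.

\begin{lemma}\label{lem:good}
If $G_2$ is a $G_\delta$ set, then the good vectors form an open dense subset of $SM$.
\end{lemma}

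\begin{proof}
Openness is clear. Let $A\subset SM$ be open and nonempty. The set
\[
X=\{w\ne0:\ u^j(w)\in A\text{ for all }j\}
\]
is open, and it contains all short multiples of any vector of $A$. The closure $Z$ of $S(X)$ in $G_2$ is a Baire space. It is covered by the compact sets $S(\mathcal{B}_m)$, where $\mathcal{B}_m=\{|v|\le m\}$. So there are $m$ and an open set $\Omega\subset M^{q+1}$ with
\[
\emptyset\ne Z\cap\Omega\subset S(\mathcal{B}_m).
\]
The set $W=X\cap S^{-1}(\Omega)$ is open and nonempty. By Sard's theorem the interior of $\Gamma(W)$ contains a regular value of $\Gamma$. Since $\mathcal{B}_m$ is compact, this value has a neighbourhood $O\subset\Gamma(W)$ with finitely many smooth inverse branches $\psi_i:O\to TM$ of $\Gamma$ whose images cover $\mathcal{B}_m\cap\Gamma^{-1}(O)$. After replacing $O$ by a nonempty open subset, any two of the maps $S\psi_i$ are either identical or nowhere equal.

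Choose a regular point $w_0=\rho u$ of $\Gamma$ in $W\cap\Gamma^{-1}(O)$, with $|u|=1$, and let $\psi$ be the local inverse at $w_0$. Near $S(w_0)$, the set $Z$ lies in just one of the graphs $S\psi_i(O)$. So a point of $Z$ near $S(w_0)$ is determined by its first two components.

Take small neighbourhoods $A_j\subset A$ of $u^j(w_0)$. If $u^j(w)\in A_j$ for all $j$, then $w$ and $\psi\Gamma w$ both lie in $X$. Their images under $S$ are near $S(w_0)$ and have the same first two components. This proves \eqref{eq:alias}, so $u\in A$ is good.
\end{proof}

\subsection{The Returns of a Geodesic and Parallel Jacobi Fields}\label{sec:returns}

Given a geodesic $\gamma$, let $\Lambda(t)$ be the space of Jacobi fields along $\gamma$ that vanish at $t$. It has dimension $n$, and $\omega$ vanishes on it.

\begin{lemma}\label{lem:algebra}
Let $q\ge2n+2$. Let $P$ be a Jacobi field along $\gamma$, and let $z(s,r)$ be a Jacobi field along $\gamma$ depending smoothly on $(s,r)\in I_1\times I_2$, a product of open intervals. Suppose that
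\begin{equation}\label{eq:incidence}
z(s,r)+x_jP\in\Lambda(s+x_jr)\qquad\text{for all }(s,r)\text{ and }j=0,\dots,q .
\end{equation}
Then $P'=0$ on $I_1$.
\end{lemma}

\begin{proof}
For a real parameter $x$ and $a\ge0$, define the Jacobi fields
\[
y_a(x,s,r)=(\partial_r-x\partial_s)^a\,(z+xP).
\]
They are polynomials in $x$ of degree at most $\max\{a,1\}$, and
\begin{equation}\label{eq:dx}
\partial_xy_0=P,\qquad \partial_xy_a=-a\,\partial_sy_{a-1}\quad(a\ge1).
\end{equation}
The operator $\partial_r-x_j\partial_s$ annihilates $t_j:=s+x_jr$. Hence $y_a(x_j,s,r)\in\Lambda(t_j)$ for all $a$. For $a+b\le2n+1$, the polynomial $x\mapsto\omega(y_a,y_b)$ has degree at most $2n+2$ and vanishes at the $q+1$ knots. Therefore
\begin{equation}\label{eq:isotropic}
\omega(y_a,y_b)=0\qquad\text{for all }(x,s,r),\quad a+b\le2n+1 .
\end{equation}

\noindent{\bf $\bullet$ A Gram matrix that depends only on $r$.}
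Put $Q_{ab}=\omega(\partial_sy_a,y_b)$. At $x=x_j$, differentiating the identity $y_a(t_j)=0$ in $s$ gives $(\partial_sy_a)(t_j)=-y_a'(t_j)$. Consequently
\begin{equation}\label{eq:gram}
Q_{ab}=\langle y_a'(t_j),y_b'(t_j)\rangle\qquad\text{at }x=x_j .
\end{equation}
The coefficient of $x^2$ in $\omega(y_0,y_1)$ is $-\omega(P,\partial_sz)$. By \eqref{eq:isotropic}, the function $\beta:=\omega(P,z)$ thus depends only on $r$, and $\omega(P,y_b)=\beta^{(b)}(r)$ for $b\ge1$.

Differentiating \eqref{eq:isotropic} in $s$ gives $Q_{ab}=Q_{ba}$. Differentiating it in $x$ and using \eqref{eq:dx} gives
\begin{align*}
\beta^{(b)}+b\,Q_{b-1,0}&=0 &&(1\le b\le2n+1),\\
a\,Q_{a-1,b}&=b\,Q_{a,b-1} &&(a,b\ge1,\ a+b\le2n+1).
\end{align*}
It follows that
\begin{equation}\label{eq:hankel}
Q_{ab}=-\frac{a!\,b!}{(a+b+1)!}\,\beta^{(a+b+1)}(r),\qquad a+b\le2n .
\end{equation}
In particular, these entries are independent of $x$ and $s$.

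\smallskip
\noindent{\bf $\bullet$ A linear relation common to all knots.}
Fix $r$. By \eqref{eq:gram}, $(Q_{ab})_{0\le a,b\le n}$ is the Gram matrix of $n+1$ vectors in an $n$-dimensional space. Let $m\le n$ be the least index for which $(Q_{ab})_{0\le a,b\le m}$ is singular, and let $(c_0,\dots,c_m)$ be a null vector with $c_m=1$.

By \eqref{eq:gram} and \eqref{eq:hankel}, we have $\sum_ac_ay_a=0$ for every $s$ and every $x=x_j$. This sum is a polynomial in $x$ of degree at most $n$, so it vanishes for all $x$. Differentiating at $x=0$, we obtain
\[
c_0P=\partial_sL_s,\qquad\text{where}\quad L_s:=\sum_{a=1}^m a\,c_a\,y_{a-1}(0,s,r)\in\Lambda(s).
\]
If $m=0$, this says $P=0$. If $m\ge1$, then $L_s\ne0$ by the minimality of $m$. Hence $(\partial_sL_s)(s)=-L_s'(s)\neq0$, and so $c_0\ne0$. Integration gives $L_s=L+c_0sP$ with a fixed Jacobi field $L$. Evaluating at the point $s$, we find $c_0\,sP(s)=-L(s)$ on $I_1$. Thus both $P(s)$ and $sP(s)$ solve the Jacobi equation on $I_1$, which forces $P'=0$ there.
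\end{proof}

In the rest of \S\ref{sec:returns} and in \S\ref{sec:tori} we assume that $q\ge2n+2$ and that $G_2$ is a $G_\delta$ set. By Lemma \ref{lem:good} and Baire's theorem,
\[
\mathcal{R}=\{u\in SM:\ \phi_tu\text{ is good for every rational }t\}
\]
is dense in $SM$. Differences of nearby points are taken in a chart. The limits of the difference quotients below are tangent vectors that do not depend on the chart.

\begin{lemma}\label{lem:returns}
Let $u\in\mathcal{R}$. Suppose that $w_m\in TM\setminus0$ and $\delta_m>0$ satisfy $\delta_m\to0$ and
\[
u^j(w_m)\to u,\qquad \frac{u^j(w_m)-u^0(w_m)}{\delta_m}\to J_j\in T_uSM\qquad(j=0,\dots,q).
\]
Then $J_j=x_jP$ for all $j$, where $P$ is a parallel Jacobi field along $\gamma_u$.
\end{lemma}

\begin{proof}
Take $\rho,\psi,A_j$ from Definition \ref{def:good}.

\smallskip
\noindent{\bf $\bullet$ A conservation law.}
Let $w$ lie in the open set described in \eqref{eq:alias}, and put $c=\gamma_{\psi\Gamma w}$. We claim that, for each Jacobi field $Y$ along $c$,
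\begin{equation}\label{eq:conserve}
\langle Y(x_j),u^j(w)\rangle\quad\text{is an affine function of }x_j .
\end{equation}
If $w$ is a regular point of $\Gamma$, then $\psi\Gamma$ is a local diffeomorphism at $w$. Differentiating \eqref{eq:alias}, we find a Jacobi field along $\gamma_w$ with the same values as $Y$ at all knots. The claim then follows from \eqref{eq:affine} with $\nu=w/|w|$. It extends to the remaining $w$ by continuity.

\smallskip
\noindent{\bf $\bullet$ Linearization.}
Write $u_m^j=u^j(w_m)$. Fix $(s,r)$ in a small rectangle around $(0,\rho)$, and put $t_j=s+x_jr$. The vector $\tilde w_m=(|w_m|+r)\,\phi_su_m^0$ satisfies
\[
u^j(\tilde w_m)=\phi_{t_j}u_m^j\in A_j
\]
for large $m$. By \eqref{eq:alias}, the geodesic $c_m=\gamma_{\psi\Gamma\tilde w_m}$ satisfies $c_m(x_j)=\pi\phi_{t_j}u_m^j$ for all $j$.

We compare $c_m$ with the geodesic $x\mapsto\gamma_{u_m^0}(s+xr)$. Both are obtained by applying the smooth map $\psi$ to their values at $x=0,1$. Their difference, divided by $\delta_m$, therefore converges in $C^1$ to $x\mapsto K(s+xr)$. Here $K$ is the unique Jacobi field along $\gamma_u$ with $K(t_0)=0$ and $K(t_1)=J_1(t_1)$, and it depends smoothly on $(s,r)$. It follows that
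\begin{equation}\label{eq:linear}
K(t_j)=J_j(t_j),\qquad
\frac{\phi_{t_j}u_m^j-r^{-1}c_m'(x_j)}{\delta_m}\longrightarrow J_j'(t_j)-K'(t_j).
\end{equation}
The two vectors in the numerator are based at the same point $c_m(x_j)$.

Let $Y$ be any Jacobi field along $\gamma_u$, and choose Jacobi fields $Y_m$ along $c_m$ that converge to $x\mapsto Y(s+xr)$. By \eqref{eq:conserve} and \eqref{eq:affine}, both $\langle Y_m(x_j),\phi_{t_j}u_m^j\rangle$ and $\langle Y_m(x_j),c_m'(x_j)\rangle$ are affine in $x_j$. By \eqref{eq:linear}, so is
\[
\langle Y(t_j),J_j'(t_j)-K'(t_j)\rangle=\omega(J_j-K,Y).
\]
Since $\omega$ is nondegenerate and $J_0=0$, we conclude that $J_j=x_jP$ with $P=J_1$.

Now $z=-K$ satisfies \eqref{eq:incidence}, and Lemma \ref{lem:algebra} gives $P'(0)=0$. For rational $t$, the same argument applies to the good vector $\phi_tu$ and the sequence $|w_m|\phi_tu_m^0$. The limit fields are then $J_j(t+\cdot)$, so $P'(t)=0$. By continuity, $P$ is parallel.
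\end{proof}

\subsection{The Construction of Flat Tori}\label{sec:tori}

Let $R$ denote the curvature tensor. For given $v$ and large $T$, the space $\fa(v)$ is the kernel of the quadratic form
\[
\nu\longmapsto\int_{-T}^T|R(\nu(t),\gamma_v')\gamma_v'|^2\,dt ,
\]
where $\nu(t)$ is the parallel extension of $\nu\in T_{\pi v}M$. This form depends smoothly on $v$, and its kernel always contains $\fa(v)$. Hence $\dim\fa$ is upper semicontinuous, and $\fa$ is a smooth bundle over
\[
\mathcal{O}_d:=\text{the interior of }\{v\ne0:\ \dim\fa(v)=d\}.
\]
The sets $\mathcal{O}_d$ have dense union and are invariant under the geodesic flow. They are also \emph{conic}, that is, invariant under multiplication by positive numbers. On $\mathcal{O}_d$ we consider the smooth distribution
\[
\mathcal{H}_v=\{K\in T_vTM:\ K'(0)\perp\fa(v)\}.
\]
It has dimension $2n-d$ and contains all horizontal vectors.

We recall the theorem of Furstenberg and Katznelson \cite{FK78}. If $T_0,\dots,T_q$ are commuting measure-preserving transformations of a probability space and $A$ has positive measure, then $\bigcap_jT_j^{-m}A$ has positive measure for infinitely many integers $m\ge1$. Take $T_j=\phi_{x_j}$ and the Liouville measure on $SM$. We see that for each nonempty open $A\subset SM$ there are arbitrarily long vectors $w$ with $u^j(w)\in A$ for all $j$.

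\begin{lemma}[Closing]\label{lem:closing}
Every nonempty open conic set $\mathcal{C}\subset\mathcal{O}_d$ contains a nonempty submanifold $\Sigma$ such that, for every $w\in\Sigma$:
\begin{itemize}
\item[(i)] $\phi_{x_j}w=w$ for all $j$;
\item[(ii)] $T_w\Sigma=\mathcal{H}_w$;
\item[(iii)] every parallel Jacobi field along $\gamma_w$ is $1$-periodic.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $u\in\mathcal{R}\cap\mathcal{C}$, and let $p=\pi u$. Let $\chi=\exp_p^{-1}$ near $p$, and let $\Pi:T_pM\to\fa(u)$ be the orthogonal projection. For a small neighbourhood $A\subset\mathcal{C}\cap SM$ of $u$, put
\[
\mathcal{W}=\{w:\ |w|>1,\ u^j(w)\in A\text{ for all }j\}.
\]
On this open set define
\[
\delta(w)=\max_j|u^j(w)-u^0(w)|,\qquad f(w)=\Pi\big(\chi(\exp w)-\chi(\pi w)\big)\in\fa(u).
\]
If $A$ is small enough, there is a constant $C$ with
\begin{equation}\label{eq:delta}
\delta(w)\le C|f(w)|\qquad\text{on }\mathcal{W}.
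\end{equation}
Otherwise there would be $w_m$ with $u^j(w_m)\to u$, $\delta_m:=\delta(w_m)>0$, and $f(w_m)/\delta_m\to0$. Along a subsequence Lemma \ref{lem:returns} applies, and $P\neq0$ by the choice of $\delta_m$. Since $P$ is parallel, $f(w_m)/\delta_m\to\Pi P(0)=P(0)\ne0$, a contradiction.

For $w\in\mathcal{W}$ and $\nu\in\fa(w)$, the variation $w+\varepsilon\nu$ has Jacobi field $t\nu(t)$. Hence
\[
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}f(w+\varepsilon\nu)=\Pi\,d\chi\big(\nu(1)\big).
\]
Here $|\nu(1)|=|\nu|$, and $\nu(1)$ lies in the space $\fa(u^1(w))$, which is close to $\fa(u)$. For small $A$ this derivative is therefore an isomorphism $\fa(w)\to\fa(u)$ whose inverse has norm at most $2$. In particular, $f$ is a submersion.

By multiple recurrence, choose $w_0$ with $|w_0|\ge2$ and all $u^j(w_0)$ very close to $u$. Let $\nu_w\in\fa(w)$ be the vector that the above isomorphism sends to $-f(w_0)$. Solve $\dot w=\nu_w$, $w(0)=w_0$, in the fibre of $w_0$. As long as $\tau\le1$ and the solution stays in $\mathcal{W}$, we have
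\[
f(w(\tau))=(1-\tau)f(w_0),\qquad |w(\tau)-w_0|\le2|f(w_0)|,\qquad \delta(w(\tau))\le C|f(w_0)| .
\]
If the $u^j(w_0)$ are close enough to $u$, these bounds confine the solution to a compact subset of $\mathcal{W}$. So it reaches $\tau=1$.

Thus $\Sigma=f^{-1}(0)$ is a nonempty submanifold of dimension $2n-d$, and \eqref{eq:delta} gives (i). Each $K\in T_w\Sigma$ is then $1$-periodic, hence bounded, and \eqref{eq:affine} shows that $K\in\mathcal{H}_w$. Comparing dimensions proves (ii). Parallel Jacobi fields lie in $\mathcal{H}_w=T_w\Sigma$, which proves (iii).
\end{proof}

\begin{lemma}[Flat cones]\label{lem:cones}
Let $\mathcal{C}\subset\mathcal{O}_d$ be an open conic set whose intersections with the tangent spaces of $M$ are convex. For $v\in\mathcal{C}$ put $C(v)=\mathcal{C}\cap\fa(v)$. Then $\fa$ is constant on $C(v)$, and $\exp:C(v)\to M$ is a totally geodesic isometric immersion.
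\end{lemma}

\begin{proof}
Dilations preserve $\mathcal{H}$. By Lemma \ref{lem:closing}, there are integral manifolds of $\mathcal{H}$ through a dense set of points of $\mathcal{O}_d$. So $\mathcal{H}$ is involutive, by continuity. Taking brackets of two and of three horizontal lifts, we find that the vertical vectors $R(X,Y)v$ and $(D_ZR)(X,Y)v$ lie in $\mathcal{H}_v$. They are thus orthogonal to $\fa(v)$, and the pair symmetry of $R$ gives
\begin{equation}\label{eq:curv}
R(v,\nu)=0,\qquad (D_ZR)(v,\nu)=0\qquad\text{for }v\in\mathcal{O}_d,\ \nu\in\fa(v),\ Z\in T_{\pi v}M.
\end{equation}

Let $\nu\in\fa(v)$ and $\gamma_\varepsilon=\gamma_{v+\varepsilon\nu}$, and write $\gamma=\gamma_v$. Let $\xi_\varepsilon$ be a smooth family of parallel Jacobi fields along $\gamma_\varepsilon$. Put $\xi=\xi_0$ and $\mu=D_\varepsilon\xi_\varepsilon|_{\varepsilon=0}$. The variation field is $t\nu(t)$, so \eqref{eq:curv} gives
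\[
\mu'=R(\gamma',t\nu)\xi=0 .
\]
Differentiating $R(\gamma_\varepsilon',\xi_\varepsilon)=0$ in $\varepsilon$ and using \eqref{eq:curv} again, we obtain $R(\nu,\xi)+R(\gamma',\mu)=0$. By \eqref{eq:curv} and the first Bianchi identity, $R(\nu,\xi)\gamma'=0$. Hence $R(\gamma',\mu)\gamma'=0$, and $\mu$ is a parallel Jacobi field.

This means that the map $\fa$, from an open subset of a tangent space to its Grassmannian, has zero derivative at each point $v$ in the directions of $\fa(v)$. For fixed $\nu\in\fa(v)$, consider the vector field whose value at $w$ is the orthogonal projection of $\nu$ to $\fa(w)$. Along its integral curve through $v$, the space $\fa$ is constant. That curve is therefore $v+\varepsilon\nu$. By convexity, $\fa$ is constant on $C(v)$.

At any point of $C(v)$, the differential of $\exp$ sends $\xi(0)\in\fa(v)$ to $\xi(1)$, so it is isometric. We may now take $\xi_\varepsilon(0)$ independent of $\varepsilon$. Then $\mu(0)=0$, and hence $\mu(1)=0$. This says that $D\,d\exp$ vanishes on $C(v)$.
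\end{proof}

\begin{proof}[The Proof of Theorem \ref{thm:cubic}]
By Lemma \ref{lem:closed}, the results above apply. Lemma \ref{lem:closing} gives a nonconstant geodesic for which every $x_j$ is a period. So the knots are commensurable.

Let $\mathcal{C}\ne\emptyset$ be as in Lemma \ref{lem:cones}. We shall find a flat family of dimension $d$ with a conic domain inside $\mathcal{C}$. Call $\kappa\in\mathcal{C}$ a \emph{period} if $\phi_1\kappa=\kappa$ and all parallel Jacobi fields along $\gamma_\kappa$ are $1$-periodic. The immersion $\exp|_{C(v)}$ sends all periods in $C(v)$ to the point $\pi v$, so they are isolated from one another.

We construct nonempty open conic sets $\mathcal{C}=\mathcal{C}_0\supset\dots\supset\mathcal{C}_d$ and smooth dilation-invariant maps $\kappa_i$ on $\mathcal{C}_i$, such that $\kappa_1(v),\dots,\kappa_i(v)$ are linearly independent periods in $C(v)$ for all $v\in\mathcal{C}_i$.

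Suppose this is done for some $i<d$. Since periods are isolated, the maps $\kappa_1,\dots,\kappa_i$ are locally constant on each $\mathcal{C}_i\cap C(v)$. The open conic set
\[
\{v\in\mathcal{C}_i:\ v\notin\operatorname{span}(\kappa_1(v),\dots,\kappa_i(v))\}
\]
is therefore nonempty. Take $\Sigma$ in this set by Lemma \ref{lem:closing}, and fix $w_*\in\Sigma$. Since $T\Sigma=\mathcal{H}$, the map $(w,\nu)\mapsto w+\nu$, defined for $w\in\Sigma$ and $\nu\in\fa(w)$, is a local diffeomorphism into $TM$ at $(w_*,0)$. For $v=w+\nu$ near $w_*$ with $|v|=|w_*|$, set $\kappa_{i+1}(v)=w$, and extend by dilation invariance. We have $v\in C(w)$, so $w\in C(v)$ by Lemma \ref{lem:cones}. Linear independence holds at $w_*$, and hence on a conic neighbourhood $\mathcal{C}_{i+1}$ of $w_*$. This completes the induction, and condition (a) of Definition \ref{def:family} holds on $\mathcal{C}_d$.

Fix $v\in\mathcal{C}_d$ and write $\kappa_l=\kappa_l(v)$. On the convex cone $C(v)$, the totally geodesic maps $z\mapsto\exp z$ and $z\mapsto\exp(z+\kappa_l)$ agree to first order at $z=\kappa_l$. They therefore coincide. For any $z\in\fa(v)$, the vector $z+m\sum_l\kappa_l$ lies in $C(v)$ for all large integers $m$, and
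\[
F(z):=\exp\Big(z+m\sum_l\kappa_l\Big)
\]
does not depend on such $m$. The map $F:\fa(v)\to M$ is a totally geodesic isometric immersion with periods $\kappa_1,\dots,\kappa_d$. Moreover, $F(0)=\exp\kappa_1=\pi v$, and $dF_0$ is the inclusion of $\fa(v)$. Hence $F=\exp|_{\fa(v)}$, which is condition (b).

Every nonempty open conic subset of $TM\setminus0$ contains a set $\mathcal{C}$ as above for some $d$. This proves the density statement. If $M$ is not flat, then $R(\cdot,v)v\ne0$ on a nonempty open set of vectors, and so $\mathcal{O}_d\neq\emptyset$ for some $d<n$.
\end{proof}

\subsection{The Obstruction in Higher Order}\label{sec:higher}

The next result does not use any assumption on cubic splines.

\begin{proposition}\label{prop:higher}
Suppose that $M$ has a flat family of dimension $d<n$. Let $k\ge3$ and $q\ge kn$. Then, for any knots, $G_k$ is not closed.
\end{proposition}

\begin{proof}
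We show that $\overline{G_k}$ contains an immersed torus of dimension at least $q+1$. This suffices, since $G_k$ has Hausdorff dimension at most $kn<q+1$.

\smallskip
\noindent{\bf $\bullet$ Coordinates around a torus.}
For $v$ in the domain of the family, define $\iota(v)\in\R^d$ by $v=\sum_l\iota_l(v)\kappa_l(v)$, and put
\[
\Theta(\theta,v)=(dF_v)_\theta\,\iota(v)\in TM .
\]
Then $\Theta(0,v)=v$ and
\begin{equation}\label{eq:conj}
\phi_t\Theta(\theta,v)=\Theta(\theta+t\,\iota(v),v).
\end{equation}
By Definition \ref{def:family}(a), we can choose $v_0$ such that the entries of $\iota(v_0)$ are rationally independent. Let $p=\pi v_0$. Let $B\subset TM$ be a small open disc of dimension $2n-d$ through $v_0$, transverse at $\theta=0$ to the immersion $\Theta(\cdot,v_0)$.

The set where $\Theta:\T^d\times B\to TM$ is a local diffeomorphism is open, contains $(0,v_0)$, and is invariant under the linear flow in \eqref{eq:conj}. Every orbit in $\T^d\times\{v_0\}$ is dense in that torus, so the set contains the whole torus. After shrinking $B$, the map $\Theta$ is a local diffeomorphism everywhere, and $(d\Theta)^{-1}$ is bounded.

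\smallskip
\noindent{\bf $\bullet$ The frequencies are invariant under parallel transport.}
For each $m\in\Z^d$, the closed geodesics $t\mapsto F_b(tm)$ depend smoothly on $b\in B$, so they have constant energy. Hence the matrix $g_{il}=\langle\kappa_i(b),\kappa_l(b)\rangle$ is constant. Put $\mathcal{I}(\theta,b)=\iota(b)$.

By \eqref{eq:conj}, a tangent vector $\zeta$ of $\T^d\times B$ corresponds under $\Theta$ to a Jacobi field of the form
\[
K(t)=K_0(t)+t\sum_l d\mathcal{I}_l(\zeta)\,e_l(t).
\]
Here $K_0$ is bounded, and the $e_l=\partial F_b/\partial\theta_l$ are parallel Jacobi fields. Comparison with \eqref{eq:affine} gives
\begin{equation}\label{eq:dI}
\sum_l g_{il}\,d\mathcal{I}_l(\zeta)=\langle K'(0),e_i(0)\rangle .
\end{equation}
In particular, $\mathcal{I}$ is constant on every curve which $\Theta$ maps to a parallel vector field.

Let $h=\mathcal{I}\circ\Theta^{-1}$ on a neighbourhood of $v_0$ in $T_pM$, where $\Theta^{-1}$ is the local inverse at $(0,v_0)$. Then
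\[
|v|^2=\sum_{i,l}g_{il}\,h_i(v)h_l(v),\qquad dh_v(v)=h(v).
\]
The second identity is \eqref{eq:dI} for $K=t\gamma_v'$. If $h$ were polynomial on some open set, it would be linear there by the second identity. By the first, the quadratic form $|v|^2$ would then have rank at most $d<n$, which is false. So, arbitrarily near $v_0$, there is a nonempty open set $O\subset T_pM$ on which some directional derivative $\partial_\xi^qh_l$ has no zeros.

\smallskip
\noindent{\bf $\bullet$ Rationally independent frequencies.}
Consider the nonempty open set of pairs $(v,e)\in T_pM\times T_pM$ with $|e|$ small and $v+x_je\in O$ for all $j$. Let $m\in\Z^{q+1}$ have an entry $m_j\neq0$. Write $\partial_\xi^{(v)}$ and $\partial_\xi^{(e)}$ for the derivatives in the direction $\xi$ in the two variables. Then
\[
\prod_{i\ne j}\big(\partial_\xi^{(e)}-x_i\partial_\xi^{(v)}\big)\sum_{a=0}^qm_a\,h_l(v+x_ae)
=m_j\prod_{i\ne j}(x_j-x_i)\;(\partial_\xi^qh_l)(v+x_je)\neq0 .
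\]
So the zero set of the sum is closed and has no interior. By Baire's theorem we can fix $(v,e)$ such that the $q+1$ numbers $h_l(v+x_je)$ are rationally independent. We may take $|v-v_0|$ and $|e|$ as small as we wish.

\smallskip
\noindent{\bf $\bullet$ Fast parabolas.}
For $\lambda>0$, let $c_\lambda$ be the curve with
\[
c_\lambda(0)=p,\qquad \partial_xc_\lambda(x)=\lambda\,\tau_x(v+xe),
\]
where $\tau_x$ is parallel transport along $c_\lambda$ from $0$ to $x$. It satisfies $D_x^2\partial_xc_\lambda=0$, and hence $D_x^{k-1}\partial_xc_\lambda=0$. Put
\[
V(x,y)=\tau_x(v+ye),\qquad 0\le x,y\le x_q .
\]
The velocity of the curve $x\mapsto V(x,x)$ in $TM$ is $\lambda$ times the geodesic vector field, plus a vertical vector of length $|e|$. By \eqref{eq:conj}, the geodesic vector field has no $B$-component. The lift $(\theta(x),b(x))$ of this curve, starting at $\Theta^{-1}(v)$, thus satisfies $|\partial_xb|\le C|e|$, with $C$ independent of $\lambda$.

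For small $|v-v_0|$ and $|e|$, the lift therefore exists on $[0,x_q]$, and $b(x)$ stays in a small compact neighbourhood of $v_0$ in $B$, for all $\lambda$. The segments $y\mapsto V(x,y)$ have length $x_q|e|$. For small $|e|$ they can be lifted through the points $(\theta(x),b(x))$, which gives a smooth lift of $V$ on the whole square. For fixed $y$, the field $V(\cdot,y)$ is parallel, so $\mathcal{I}$ is constant along its lift. Comparing the points $(x,x)$ and $(0,x)$ of the square, we obtain
\[
\iota(b(x))=h(v+xe)\qquad\text{for all }\lambda>0 .
\]

Choose a sequence $\lambda\to\infty$ along which each $(\theta(x_j),b(x_j))$ converges to some $(\theta^j,b^j)$. The curve $s\mapsto c_\lambda(x_j+s/\lambda)$ has initial velocity $V(x_j,x_j)$ and acceleration of length $|e|/\lambda$. Hence, for every $s\in\R$,
\[
c_\lambda(x_j+s/\lambda)\longrightarrow F_{b^j}\big(\theta^j+s\,h(v+x_je)\big),\qquad j=0,\dots,q .
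\]
The left-hand sides form a point of $G_k$, because the equation defining $G_k$ is invariant under translation in $x$. So $\overline{G_k}$ contains the image, under the immersion $F_{b^0}\times\dots\times F_{b^q}$, of the closure of the line
\[
s\longmapsto\big(\theta^j+s\,h(v+x_je)\big)_{j=0}^q\in(\T^d)^{q+1}.
\]
The direction of this line has $q+1$ rationally independent entries. By Kronecker's theorem, its closure is a translate of a subtorus of dimension at least $q+1$.
\end{proof}

\subsection{The Existence of Minimizers and the Conclusion}\label{sec:exist}

When the knots are commensurable, we now rescale so that $x_0=0$ and all $x_j$ are integers.

\begin{proof}[{\bf The Proof of Theorem \ref{thm:main}}]
It is clear that (iii) implies (i).

Assume (i). Since $q\ge3n\ge2n+2$, Theorem \ref{thm:cubic} shows that the knots are commensurable. If $M$ were not flat, that theorem would also give a flat family of dimension $d<n$. By Proposition \ref{prop:higher} and Lemma \ref{lem:closed}, this contradicts $(E_k)$. So (ii) holds.

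Assume (ii). By Bieberbach's theorem, the deck group of the covering $\R^n\to M$ contains a lattice $L$ of translations of rank $n$. Lift a minimizing sequence for $\mathcal{J}_l$ to curves $\tilde\gamma_m$ in $\R^n$. Subtracting a polynomial of degree less than $l$ with coefficients in $L$ changes neither $\partial_x^l\tilde\gamma_m$ nor the projection of $\tilde\gamma_m(x_j)$ to $M$. We may therefore assume that the derivatives of $\tilde\gamma_m$ of orders $0,\dots,l-1$ at $x=0$ are bounded. The sequence is then bounded in $H^l$. A subsequence converges weakly in $H^l$ and uniformly, and by lower semicontinuity its limit projects to a minimizer. This proves (iii).
\end{proof}

The existence part of the last proof uses the rotating-wave approximation of quantum mechanics; see \cite{BFGY22} for a rigorous account of this classical device.

\begin{proof}[The Proof of Theorem \ref{thm:quantum}]
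Here $n=N^2-1$, and the maximal tori give a flat family of dimension $N-1<n$. Under the hypotheses of (ii), $G_k$ is not closed by Proposition \ref{prop:higher}. If $q\ge2N^2=2n+2$ and the knots are not commensurable, then $G_2$ is not closed, by Lemma \ref{lem:closing}(i). In either case, data in $\overline{G_k}\setminus G_k$ have no minimizer. The set $G_k$ is invariant under right translations, so we may translate the data and the approximating curves to start at $\operatorname{Id}$. The negative statements thus also hold with the constraint $U(x_0)=\operatorname{Id}$.

It remains to prove $(E_2)$ for integer knots. Let $U_m$ be a minimizing sequence, with $\partial_xU_m=-\mathrm{i}H_mU_m$. Then $\partial_xH_m$ is bounded in $L^2$. Choose $W_m\in\SU(N)$ such that $W_m^\ast H_m(0)W_m$ is diagonal. Choose traceless diagonal matrices $L_m$ with entries in $2\pi\Z$ such that $W_m^\ast H_m(0)W_m-L_m$ is bounded.

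Along a subsequence, each difference $(L_m)_{aa}-(L_m)_{bb}$ is either constant or tends to infinity in absolute value. After subtracting the first matrix of this subsequence from every $L_m$, we may assume that the constant differences are zero. The matrices $C_m=W_m^\ast H_mW_m-L_m$ are bounded in $H^1$. Passing to a further subsequence, we have $W_m\to W$, and $C_m\to C$ weakly in $H^1$ and uniformly.

The curves $Y_m(x)=e^{\mathrm{i}xL_m}W_m^\ast U_m(x)$ satisfy
\[
\partial_xY_m=-\mathrm{i}\,\big(e^{\mathrm{i}xL_m}C_me^{-\mathrm{i}xL_m}\big)Y_m,\qquad Y_m(x_j)=W_m^\ast U_m(x_j).
\]
Let $C^\flat$ be obtained from $C$ by setting to zero the entries $(a,b)$ whose difference tends to infinity. It is Hermitian and traceless. By the Riemann--Lebesgue lemma, the coefficient in parentheses converges weakly in $L^2$ to $C^\flat$. The $Y_m$ are uniformly Lipschitz, so a subsequence converges uniformly to a solution $Y$ of $\partial_xY=-\mathrm{i}C^\flat Y$.

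The curve $U=WY$ satisfies $U(x_j)=\lim_mU_m(x_j)$ for all $j$. Its Hamiltonian $H=WC^\flat W^\ast$ satisfies
\[
\|\partial_xH\|_{L^2}\le\|\partial_xC\|_{L^2}\le\liminf_{m\to\infty}\|\partial_xH_m\|_{L^2}.
\]
Hence $U$ is a minimizer. If all $U_m$ start at $\operatorname{Id}$, then so does $U$.
\end{proof}

\end{document}
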